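# SAMPLING WITH INCOMPLETE INFORMATION: WHEN ARE THE MAXIMUM LIKELIHOOD ESTIMATES RATIONAL?

Claude

*Autonomous unpublished manuscript*

**Summary.** Let each trial reveal only that a random quantity lies in one of finitely many sets $A_v$, and let $A_v$ be reported $w_v$ times. Call the family of sets *rational* if, whatever the counts, the maximum likelihood estimates of the probabilities of the reported sets are rational numbers. This must be so if they can be found by a finite arithmetical rule.

Suppose that pairwise intersecting members of the family always have a common point, as is true of intervals and of rectangles in any dimension. Then the family is rational if and only if its intersection graph contains none of the following as an induced subgraph: a triangle with pendant edges at two of its corners; a pentagon with a sixth vertex joined to exactly four of its vertices; the complement of an odd cycle of length at least seven. Each estimate is then an integer times a product of ratios of sums of counts.

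The last two sections treat finite sampling schemes, in which each trial answers one of several questions and every answer may occur. Here no assumption on intersections is needed. A scheme is rational if and only if it is built by repeated conditioning from two elementary kinds, both of which are solved by pooling. Thus the pooling of Ayer, Brunk, Ewing, Reid and Silverman, extended to partial orders, and the product rule of Kaplan and Meier together solve every scheme that any finite arithmetical rule can solve.

**1. Introduction.** A trial in bio-assay tells only whether a subject's tolerance lies below or above the dose given. Ayer, Brunk, Ewing, Reid and Silverman [1] showed that the maximum likelihood estimate of the tolerance distribution can nevertheless be found by hand: adjacent groups are pooled until their proportions are monotone. Brunk [2] extended pooling to partial orders. Explicit estimates were later found for right censored data [16], for two stochastically ordered distributions [3], and for certain marked data [21]. For doubly censored and interval censored data, on the other hand, iterative methods are used [24]. The problem of this paper is to locate the boundary between the two situations.

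A rule that uses finitely many additions, subtractions, multiplications, divisions and comparisons of the counts produces rational numbers. Suppose that the values 1, 2, 3 are each observed once, that a fourth value is known to be at most 2, and that a fifth is known to be at least 2. The estimated probability of the value 1 is then $(5-\sqrt5)/10$. No such rule can therefore handle this configuration. We shall see that for intervals on the line it is the only obstruction. For rectangles there is a short list of others.

The use of intersection graphs for censored data is due to Gentleman and Vandal [11], and the factoring of incomplete-data likelihoods is treated by Rubin [23]. Huh [14] and Duarte, Marigliano and Sturmfels [9] characterized the models whose estimate is a single rational function of the data. That theory does not cover pooling, where inequality constraints make the formula change with the data. Hoşten and Sullivant [13] counted the solutions of the likelihood equations for a two-way table with missing values by means of the bounded regions of a hyperplane arrangement; that device is used in Section 5.

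The maximization considered here also defines graph entropy [8], a connection noted for intervals in [26]. In that setting Körner and Marton [17] solved the bipartite case, and the substitution rule used in Section 3 is in [18]. Jain and Vazirani [15] found both rational and irrational instances of the same convex program in the theory of markets. None of these papers determines which families of sets have rational estimates.

Section 2 states the criterion and proves its necessity, and Section 3 proves the product formula. Sections 4 and 5 classify sampling schemes. Two matters are not treated: formulas involving radicals, and families that neither have the intersection property of the summary nor consist of all the answers of a scheme.

**2. Patterns with rational estimates.** A *pattern* is a finite family $(A_v)_{v\in V}$ of nonempty subsets of a set $\Omega$. Given non-negative integers $w_v$, not all zero, we maximize

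$$\prod_{v\in V}P(A_v)^{w_v}\tag{2.1}$$

over probability distributions $P$, which may be taken to have finite support. By strict concavity of the logarithm, the maximizing value $\bar p_v$ of $P(A_v)$ is unique when $w_v>0$. The pattern is *rational* if these values are rational for every choice of counts. Since counts may vanish, a subfamily of a rational pattern is rational. We write $w(S)=\sum_{v\in S}w_v$, and similarly for other vectors.

The pattern has the *Helly property* if every pairwise intersecting subfamily has a common point. Its *graph* $H$ has vertex set $V$, two vertices being adjacent when their sets meet. A *clique* is a set of pairwise adjacent vertices, and a *stable set* is a set of pairwise nonadjacent ones. Under the Helly property, $\bar p$ maximizes $\prod p_v^{w_v}$ over the convex hull $Q(H)$ of the indicator vectors $1_I$ of the cliques. It therefore depends only on $H$ and the counts.

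LEMMA 2.1. *Let all $w_v>0$. Let $p=\sum\lambda_I1_I\in Q(H)$ have positive coordinates, and put $y_v=w_v/(w(V)p_v)$. Then $p=\bar p$ if and only if*

$$y(I)\le 1\quad\text{for every clique } I.\tag{2.2}$$

*In that case $y(I)=1$ whenever $\lambda_I>0$, and $y$ maximizes $\prod y_v^{w_v}$ among non-negative vectors satisfying* (2.2).

PROOF. Since $\sum p_vy_v=1$, condition (2.2) says that the concave function $\sum w_v\log p_v$ has non-positive derivative at $p$ toward every vertex of $Q(H)$. The second assertion follows from $\sum\lambda_Iy(I)=1$. If $y'\ge0$ satisfies (2.2), then $\sum w_vy'_v/y_v=w(V)\sum p_vy_v'\le w(V)$, which gives the third.

A *hole* is an induced cycle of length at least four. A *bull* consists of a triangle and two further vertices, its *horns*, which are nonadjacent and are each joined to just one corner, the two corners being different. A *broken wheel* is a hole of length five with a sixth vertex joined to exactly four of its vertices. Call a graph *good* if it contains as an induced subgraph no bull, no broken wheel, and no complement of an odd cycle of length at least seven.

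THEOREM 2.1. *For a pattern with the Helly property the following are equivalent.*

(a) *The pattern is rational.*

(b) *Its graph is good.*

(c) *For all counts and each $v$ with $w_v>0$, there are a positive integer $c$ and sets $V\supseteq T_1\supseteq S_1\supseteq\cdots\supseteq T_m\supseteq S_m\ni v$, depending on the counts, such that*

$$\bar p_v=c\prod_{j=1}^m\frac{w(S_j)}{w(T_j)}.\tag{2.3}$$

*If the graph is good and has no odd hole, one may take $c=1$.*

PROOF. Clearly (c) implies (a). That (b) implies (c) is proved in Section 3. To see that (a) implies (b), we give counts with an irrational estimate for each excluded graph. Only maximal cliques need receive mass.

For the bull take unit counts. By symmetry the three maximal cliques have masses $t,1-2t,t$. The likelihood $t^2(1-2t)(1-t)^2$ is greatest at $t=(5-\sqrt5)/10$.

For the broken wheel take unit counts. The vertices can be numbered so that the maximal cliques are $13,\ 14,\ 024,\ 025,\ 035$. If $p_1=t$, then $p_0=1-t$ and $p_2+p_3+p_4+p_5=2-t$. The likelihood is therefore at most $t(1-t)s^4$, where $s=(2-t)/4$. This bound is greatest at $t=(9-\sqrt{33})/12$, and it is attained there by the masses $t/2,\ t/2,\ s-t/2,\ t/2,\ s-t/2$.

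For the last family let $n\ge2$. The function $t(1-t)(n-t)$ is greatest on $[0,1]$ at

$$t=\tfrac13\left(n+1-\sqrt{n^2-n+1}\right)<\tfrac12,\qquad\text{where}\quad\frac1t=\frac1{1-t}+\frac1{n-t}.\tag{2.4}$$

This number is irrational, because $(n-1)^2<n^2-n+1<n^2$. Let $H$ be the complement of the cycle $1,2,\dots,2n+3$. Give vertices $1,2,3$ the counts $n,2n,n$, and give every other vertex the count 1. Put $p_1=p_3=t$, $p_2=1-t$, and $p_j=(n-t)/2n$ otherwise.

For each consecutive pair $j,j+1$ there is one clique of size $n+1$ that misses it, and this clique meets every other consecutive pair once. Give it mass $1-p_j-p_{j+1}\ge0$. These masses total 1. The resulting point of $Q(H)$ has the same sums as $p$ on consecutive pairs, so it equals $p$, the cycle being odd.

By (2.4), the gradient of the log likelihood at $p$ is the linear form

$$q\mapsto\alpha\sum_j q_j+\beta(q_1+q_2)+\beta(q_2+q_3),\qquad \alpha=\frac{2n}{n-t},\quad\beta=\frac nt-\alpha>0.$$

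On $Q(H)$ the three sums are at most $n+1$, 1 and 1, with equality at $p$. Hence $p=\bar p$, and $\bar p_1$ is irrational.

COROLLARY 2.1. *A pattern of intervals on the line is rational if and only if no five of them form a bull. Formula* (2.3) *then holds with $c=1$.*

Indeed, an interval graph has no hole, and each of the other excluded graphs contains one. The data of [1] have no bull, since their intervals fall into two cliques while a bull has three pairwise nonadjacent vertices.

Every graph is the graph of a pattern with the Helly property: take for $\Omega$ the set of its cliques. The entropy of a graph $G$ is the minimum of $-\sum w_v\log p_v/w(V)$ over $Q(H)$, where $H$ is the complement of $G$ [8]. Passing to complements gives the following.

COROLLARY 2.2. *The point at which the entropy of $G$ is attained is rational, on the support of the vertex distribution, for every rational vertex distribution if and only if $G$ contains no induced bull, no induced pentagon with one pendant edge, and no odd hole of length at least seven.*

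**3. The product formula.** Call a family of sets *connected* if any two members are joined by a chain of members in which consecutive ones meet. Every family falls into connected *components*. The first lemma is the main step. It is related in form to Gurvich's theorem on read-once functions [12].

LEMMA 3.1. *Let $K_1,\dots,K_n$ be a connected family of stable sets in a graph, finite or infinite, with no induced bull. Let their union $W$ have at least two vertices. Call a clique in $W$ a transversal if it meets every $K_i$. If the transversals cover $W$, they do not form a connected family.*

PROOF. We use induction on $n$. For $n=1$ the transversals are the single vertices of $W$.

Let $n>1$. No $K_i$ is a single vertex. For that vertex would lie in every transversal, so every $K_j$ containing it would contain nothing else, and by connectedness $W$ would be that vertex alone. Number the sets so that $K_1,\dots,K_{n-1}$ are connected. Let $W'$ be their union, and choose $v\in K_n\cap W'$.

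Call the transversals of this shorter list *short*. They include the traces on $W'$ of the full transversals, so they cover $W'$. By induction they have at least two components. Let $\mathcal C$ be the component covering $v$.

Suppose that the full transversals are connected. Then two of them meet although their traces $I,J$ satisfy $I\in\mathcal C$ and $J\notin\mathcal C$. Their common vertex $d$ lies in $K_n\setminus W'$ and is adjacent to all of $I\cup J$. We claim that *a vertex $z\in W'$ not adjacent to $d$ has no neighbor in $I$*.

Let $B$ be the bipartite graph whose edges are the nonadjacent pairs with one vertex in $I$ and one in $J$. Each $K_i$ with $i<n$ meets $I\cup J$ in an edge of $B$, and these edges cover $I\cup J$. If $B$ had a component $D\ne I\cup J$, then $(I\cap D)\cup(J\setminus D)$ would be a short transversal meeting both $I$ and $J$. This is impossible, so $B$ is connected.

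The vertex $z$ lies in some $K_i$ with $i<n$, so it is adjacent to neither end of some edge of $B$. Suppose that it is adjacent to neither end of the edge $au$, and let $uc$ be another edge of $B$. If $z$ were adjacent to $c$, the triangle $dac$ with horns $u$ and $z$ would be a bull. Hence $z$ is adjacent to neither end of $uc$. Since $B$ is connected, the claim follows.

By the claim, $d$ is adjacent to every vertex of every short transversal that meets $I$. The argument can be repeated with such a transversal in place of $I$. Thus $d$ is adjacent to every vertex covered by $\mathcal C$, and in particular to $v$. But $d$ and $v$ both lie in the stable set $K_n$. This contradiction proves the lemma.

The next three lemmas deal with odd holes. A *hub* of a hole is a vertex adjacent to all of it. A *module* is a set $M$ of vertices such that every vertex outside $M$ is adjacent to all of $M$ or to none of it. Lemmas 3.2 and 3.3 use arguments of a kind familiar for bull-free graphs [6].

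LEMMA 3.2. *In a good graph let $C$ be a hole of length $n\ge5$, and let $z\notin C$ not be a hub of $C$. Then every maximal arc of neighbors of $z$ on $C$ has one or three vertices.*

PROOF. Number $C$ cyclically, and let the arc be $c_1,\dots,c_k$. If $k=2$, the triangle $zc_1c_2$ has horns $c_0,c_3$. If $k\ge4$ and $n\ge6$, it has horns $c_0,c_4$. If $k=4$ and $n=5$, we have a broken wheel.

LEMMA 3.3. *If an odd hole $C$ in a good graph has a hub, then $C$ lies in a module that is not the whole vertex set.*

PROOF. Let $d$ be any hub, and let $n$ be the length of $C$. Let $N$ be the set of vertices outside $C$ that are adjacent to some but not all of $C$. We first show that $d$ is adjacent to each $z\in N$. Suppose it is not.

If every arc of neighbors of $z$ is a single vertex, let $c_1$ be one of them. Then $z$ is not adjacent to both $c_3$ and $c_4$. Hence $dc_0c_1$ has horns $z,c_3$, or $dc_1c_2$ has horns $z,c_4$.

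Otherwise $z$ has an arc $c_1,c_2,c_3$. Suppose it has a further neighbor $c_j$, so that $5\le j\le n-1$. If $j<n-1$, then $zc_1c_2$ has horns $c_0,c_j$. If $j=n-1$, then $j>5$ because $n$ is odd, and $zc_2c_3$ has horns $c_4,c_j$. So there is no further neighbor. Replacing $c_2$ by $z$ now gives a hole on which $d$ has an arc of $n-1$ neighbors, contrary to Lemma 3.2.

Let $R$ be the set of vertices with no neighbor on $C$. Let $R'$ consist of those that can be reached from $N$ by a path through $R$. Suppose that some vertex of $R'$ is not adjacent to $d$, and take a shortest such path $b_0,b_1,\dots,b_m$ from $N$ to a nonneighbor of $d$. The complement of $C$ is connected, so there are nonadjacent $b_{-1},c\in C$ with $b_0$ adjacent to $b_{-1}$ but not to $c$. Then $db_{m-1}b_{m-2}$ has horns $b_m,c$, which is impossible.

Thus every hub is adjacent to all of $M=C\cup N\cup R'$. The remaining vertices, those of $R\setminus R'$, have no neighbor in $M$. So $M$ is the required module.

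We shall use two published results on finite graphs.

(T) *The edges can be labelled 0 and 1 so that every triangle has odd sum and every hole has even sum, provided that there is no induced pyramid and no induced wheel with an odd number of triangles.* This form of Truemper's theorem is in [7]. A wheel is a hole together with a vertex having at least three neighbors on it. A pyramid is a triangle together with three otherwise disjoint paths from a further vertex to its three corners, at most one of the paths being a single edge.

(P) *Suppose that neither the graph nor its complement has an odd hole. If non-negative integers $n_u$ have sum at most $N$ on every clique, then there are $N$ stable sets which cover each vertex $u$ exactly $n_u$ times.* This is the strong perfect graph theorem [5] combined with Lovász's replication lemma [20].

By compactness both statements hold also for countable graphs.

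LEMMA 3.4. *Let $H$ be a finite connected good graph in which no odd hole has a hub. There is a covering map $\pi:\tilde H\to H$ of graphs, with a group $\Gamma$ of covering transformations acting simply transitively on each fibre, such that:*

(i) *for every subgroup $\Gamma'$, the graph $\tilde H/\Gamma'$ is good, has no odd hole with a hub, and has all its cliques lifting to cliques of $\tilde H$;*

(ii) *$\tilde H$ has no odd hole.*

*If $H$ has no odd hole, we may take $\tilde H=H$.*

PROOF. The last statement is clear. In general, attach a disc to each cycle of length three or four in $H$. Let $\tilde H$ be the graph of vertices and edges of the universal cover of the resulting complex.

A closed walk of length at most four in $H$ is contractible, so it lifts to closed walks in every $\tilde H/\Gamma'$. It follows that cliques lift. It follows also that two distinct vertices of $\tilde H/\Gamma'$ at distance at most three have distinct images in $H$, and that these images are adjacent only if the vertices are. So an induced subgraph of diameter at most three is carried isomorphically onto an induced subgraph of $H$. All the graphs excluded in (i) have diameter at most three. This proves (i).

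A pyramid contains a bull, so $\tilde H$ has no pyramid. A wheel on a hole of length four has two or four triangles. A wheel of $\tilde H$ on a longer hole also has an even number of triangles: by Lemma 3.2 if the extra vertex is not a hub, and because the hole is even if it is. Hence (T) gives a labelling $\tau$ of $\tilde H$.

The labelling $\sigma=1+\tau$ has even sum on triangles and on holes of length four, and therefore on all cycles of length three or four. The universal cover is simply connected, so $\sigma$ has even sum on every cycle. On an odd hole its sum would be odd. This proves (ii).

PROOF THAT (b) IMPLIES (c). Delete the vertices with zero counts. Call an expression of the form (2.3) a *chain product*, allowing $m=0$.

Suppose that some odd hole has a hub, and let $M$ be the module of Lemma 3.3. Let $H^*$ be obtained by replacing $M$ by one of its vertices, with count $w(M)$. The points of $Q(H)$ are obtained from those of $Q(H^*)$ by replacing the coordinate $p^*_M$ with $p^*_Mq$, where $q\in Q(H[M])$ and $H[M]$ is the subgraph induced on $M$. The likelihood factors accordingly. Hence $\bar p_v=\bar p^*_v$ outside $M$, and $\bar p_v=\bar p^*_M\bar q_v$ inside $M$. The sets in a chain product for $\bar p^*_M$ all contain $M$, so the two chains can be joined. By induction on the number of vertices, it remains only to treat good graphs in which no odd hole has a hub.

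For such a graph write $\bar p=\sum_{I\in\mathcal I}\lambda_I1_I$ with all $\lambda_I>0$, and define $y$ as in Lemma 2.1. We use induction on the largest size of a clique in $\mathcal I$.

*Step 1: separating the cliques.* Let $V_1$ be the union of a component of $\mathcal I$. Its total mass is

$$\sum_{I\subseteq V_1}\lambda_I=\sum_{I\subseteq V_1}\lambda_Iy(I)=\sum_{u\in V_1}\bar p_uy_u=\frac{w(V_1)}{w(V)}.$$

By Lemma 2.1, with the same $y$, the restriction of $\bar p$ to $V_1$ divided by this ratio is the estimate for $H[V_1]$. We may therefore assume that $\mathcal I$ is connected. If $V$ is a single vertex, its estimate is 1; this disposes of the case in which all the cliques have size one. Assume now that $V$ has at least two vertices.

*Step 2: separating the stable sets.* Take the cover of Lemma 3.4, and regard $y$ as a function on $\tilde H$ as well. Let $\mathcal J$ be one component of the family of all lifts of members of $\mathcal I$, and let $U$ be its union. Since $\mathcal I$ is connected, each of its members has a lift in $\mathcal J$. Let $\mathcal K$ be the family of all stable subsets of $U$ that meet every member of $\mathcal J$.

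The vector $y$ lies in the polytope of non-negative vectors on $V$ that satisfy (2.2) with equality on $\mathcal I$. It is thus a convex combination of finitely many rational points $y^0$ of that polytope. Choose $N$ so that $Ny^0$ is integral. By (P), the lift of $Ny^0$ to $U$ is a sum of indicators of $N$ stable sets. A member of $\mathcal J$ is met $N$ times in all, and at most once by each of these sets, so all of them belong to $\mathcal K$. Consequently, on $U$,

$$y=\sum_k\mu_k1_{K_k},\qquad K_k\in\mathcal K,\quad\mu_k>0,\quad\sum_k\mu_k=1,\tag{3.1}$$

the sum being finite. The $K_k$ cover $U$, because $y>0$.

If $\mathcal K$ were connected, the $K_k$ could be enlarged to a finite connected subfamily of $\mathcal K$. Its transversals would include $\mathcal J$, which is connected and covers $U$, and so they would be connected. This contradicts Lemma 3.1.

Hence the unions of the components of $\mathcal K$ divide $U$ into at least two *parts*. There are finitely many parts, and every member of $\mathcal J$ meets each of them. For a part $Z$, let $\mu_Z$ be the sum of the $\mu_k$ with $K_k\subseteq Z$. By (3.1),

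$$y(J')\le\mu_Z\ \text{ for every clique }J'\subseteq Z,\qquad y(J\cap Z)=\mu_Z\ \text{ for }J\in\mathcal J.\tag{3.2}$$

*Step 3: descending to a smaller problem.* Fix $v\in V$, and choose a part $Z$ containing a lift of $v$. Let $\Gamma_U$ be the subgroup of $\Gamma$ preserving $U$. Since $\Gamma$ permutes the components of the lifted family, two vertices of $U$ with the same image differ by an element of $\Gamma_U$. This group permutes the parts. Let $Z_1,\dots,Z_e$ be the orbit of $Z$, and let $\Gamma_Z$ be the stabilizer of $Z$.

Two vertices of $Z$ with the same image differ by an element of $\Gamma_Z$. Thus the subgraph $H'$ of $\tilde H/\Gamma_Z$ induced on $Z/\Gamma_Z$ may be regarded as a graph on $V'=\pi(Z)\subseteq V$. By Lemma 3.4 it is good, no odd hole in it has a hub, and its cliques lift to cliques in $Z$.

For each $I\in\mathcal I$ choose a lift $J\in\mathcal J$, and put $I_j=\pi(J\cap Z_j)$. The sets $I_1,\dots,I_e$ partition $I\cap V'$. Moving $Z_j$ to $Z$ by an element of $\Gamma_U$ shows that $I_j$ is a clique of $H'$ with $y(I_j)=\mu_Z$. Also $|I_j|<|I|$, since $J$ meets at least two parts.

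The point $p'=\sum_I\sum_j(\lambda_I/e)1_{I_j}$ of $Q(H')$ equals $\bar p/e$ on $V'$. The products $p'_uy_u/\mu_Z$ are proportional to the counts and have sum 1. By (3.2) and Lemma 2.1, $p'$ is the estimate for $H'$. Its cliques are smaller, so $p'_v$ is a chain product by induction. Hence so is $\bar p_v=ep'_v$.

If $H$ has no odd hole, then $\Gamma$ is trivial, $e=1$, and $H'$ is an induced subgraph of $H$. Thus $c=1$ in that case. This completes the proof of Theorem 2.1.

The pentagon shows how the factor $c$ arises. Its cover is an infinite path, whose even and odd vertices are the two parts. Here $e=2$, and for nearly equal counts $\bar p_v=2w_v/w(V)$.

**4. Sampling schemes.** A *scheme* is a finite set $\Omega$ with finitely many partitions, called *questions*. Their cells are called *answers*. Each trial reports the answer to one question, and the pattern of the scheme consists of all the answers. An *event* of a question is a union of its answers; it is *proper* if it is neither empty nor $\Omega$.

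A *profile* is a list of answers, one for each question. It is *possible* if these answers have a common point. We identify $\Omega$ with the set of possible profiles. The lists of answer distributions that arise from distributions on $\Omega$ form a polytope $Q$, whose vertices are the possible profiles.

By a *pooling problem* we mean that of maximizing $\prod\theta_i^{a_i}(1-\theta_i)^{b_i}$, where $a_i+b_i>0$, subject to $\theta_i\ge\theta_j$ whenever $i\preceq j$ in a given preorder. Its solution groups the indices into blocks and assigns to each block the ratio $\sum a_i/\sum(a_i+b_i)$. It is also the weighted least squares fit to the observed proportions ([1], [2], [22]). Two kinds of scheme reduce to such a problem, and we call them *elementary*.

*Schemes with at most two questions.* One question is solved by the observed proportions. With two, the graph is bipartite and the Helly property holds. Discard the answers with zero counts. In the last assertion of Lemma 2.1, put $\theta_A=y_A$ for answers to the first question and $\theta_B=1-y_B$ for answers to the second. We must then maximize $\prod\theta_A^{w_A}\prod(1-\theta_B)^{w_B}$ subject to $\theta_A\le\theta_B$ whenever $A$ meets $B$. This is a pooling problem, and $\bar p_v=w_v/(w(V)y_v)$. The solutions in [3] and [17] are of this type.

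*Ordered schemes.* The questions carry a preorder. Each has the answers "yes" and "no", and perhaps a third, "undecided". A profile is possible unless, for some $i\preceq j$, question $i$ is answered "no" and question $j$ "yes". The scheme of [1] is the case of a total order with no undecided answers.

A list of answer distributions belongs to $Q$ exactly when there are numbers $\theta_i$ such that

$$P(\text{yes}_i)\le\theta_i\le1-P(\text{no}_i),\qquad\theta_i\ge\theta_j\ \text{ for }i\preceq j.\tag{4.1}$$

For necessity, take $\theta_i$ to be the probability that some $j\succeq i$ is answered "yes". For sufficiency, draw one uniform variable $\xi$, and answer "yes" if $\xi<P(\text{yes}_i)$ and "no" if $\xi>1-P(\text{no}_i)$.

Let question $i$ be asked $N_i>0$ times, with $a_i$ answers "yes" and $b_i$ answers "no"; questions never asked may be dropped. For fixed $\theta_i$ the best distribution is the observed one if $a_i/N_i\le\theta_i\le1-b_i/N_i$. If $\theta_i<a_i/N_i$, it gives $\theta_i$ to "yes" and shares the rest in proportion to the other counts. The remaining case is symmetric. Up to a constant factor, the resulting likelihood is

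$$\max_{l_i\le\theta_i\le u_i}\ l_i^{a_i}(1-l_i)^{N_i-a_i}\,u_i^{N_i-b_i}(1-u_i)^{b_i}.$$

We therefore solve the pooling problem for the $l_i,u_i$ with constraints $l_j\le u_i$ for $i\preceq j$, and take $\theta_i=\max_{j\succeq i}l_j$. The estimates are rational.

Schemes are combined as follows. Divide the questions into groups. For each group $g$, let $Y_g$ be a partition, possibly trivial, which every question of the group refines. The scheme with questions $Y_g$ is the *first stage*. For each answer $B$ of $Y_g$, the questions of group $g$ induce a scheme on $B$, called a *second stage*. The whole scheme is *composed* of these stages if a profile is possible whenever its part in each group is possible and the first-stage profile so determined is possible.

LEMMA 4.1. *The estimates of a composed scheme are products of first-stage and second-stage estimates. The scheme is rational if and only if all its stages are.*

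PROOF. For an answer $A\subseteq B$ in group $g$ we have $P(A)=P(B)P(A\mid B)$. The first-stage distribution and the second-stage distributions may be chosen freely, since drawing the stages in succession always gives a possible profile. The likelihood is thus a product of separate likelihoods, in which $B$ carries the total count of the answers of its group inside it. This proves the first statement and the "if" part of the second.

Counts placed on a single second stage reproduce the estimates of that stage. Counts placed on one answer inside each $B$ reproduce the estimates of the first stage. This proves the "only if" part.

The estimator of [16] is obtained by composing one-question schemes, one for each time of observation.

THEOREM 4.1. *For any scheme the following are equivalent.*

(a) *The scheme is rational.*

(b) *Its pattern has the Helly property and its graph is good.*

(c) *It is obtained from elementary schemes by repeated composition.*

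PROOF. We have shown that (c) implies (a). The converse is proved in Section 5. By Theorem 2.1, the equivalence of (a) and (b) will follow once we show that a rational scheme has the Helly property.

If the property fails, there are answers $A_0,\dots,A_n$, with $n\ge2$, which have no common point although any $n$ of them have one. Take a point of $A_1\cap\dots\cap A_n$, and let $D$ be the answer containing it in the question to which $A_0$ belongs. Then $D\cap A_0=\emptyset$.

Among $D,A_0,\dots,A_n$, the maximal subfamilies with a common point are $\{D,A_1,\dots,A_n\}$ and the $n$ families obtained from $\{A_0,\dots,A_n\}$ by omitting one $A_j$ with $j\ge1$. Give $A_0$ and $D$ the count $n$, and give $A_1,\dots,A_n$ the count 1. If $P(A_0)=t$, it is best to take $P(D)=1-t$ and $P(A_j)=1-t/n$. The likelihood is then proportional to $[t(1-t)(n-t)]^n$, and its maximizer (2.4) is irrational.

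**5. The decomposition of rational schemes.** A *face* of a scheme is the set $\Phi$ of vertices of a face of $Q$. It is itself a scheme, once the answers that miss $\Phi$ are discarded. A face of a face is a face.

On a given face, let $\mathcal V_i$ be the space spanned by the indicators of the answers to question $i$, and let $\mathcal V=\sum\mathcal V_i$. Link two questions when they have a proper event in common. The connected components of this relation will be called *classes*.

LEMMA 5.1. *On every face $\Phi$ of a rational scheme:*

(i) *$\mathcal V$ has a basis of indicator functions, one of them the constant 1, such that each $\mathcal V_i$ is spanned by a part of this basis;*

(ii) *the questions of a class have a proper event in common, provided that they have more than one answer.*

PROOF. If $\Phi$ is a single profile there is nothing to prove. Otherwise let $V'$ index the answers that meet $\Phi$. Let $E\subseteq\mathbb R^{V'}$ be the affine hull of the face. Let $E^\perp$ be the space of vectors $z$ for which $\sum z_v1_{A_v}$ is constant on $\Phi$. The dimensions of $E$ and $E^\perp$ add up to $|V'|$.

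Choose a function $\sum_{v\in V}c_v1_{A_v}$ on $\Omega$ which is greatest exactly on $\Phi$. Add the same large constant to all the coefficients, and then drop the terms outside $V'$. This gives a positive $z^0\in E^\perp$ for which $\sum z^0_v1_{A_v}$ is still greatest exactly on $\Phi$. Let $x^0$ be a point in the relative interior of the face. For $(x,z)\in E\times E^\perp$ near $(x^0,z^0)$, the point $x$ is the estimate for the real counts $w_v=x_vz_v$ on $V'$, because the gradient there is $z$.

The polynomial map $(x,z)\mapsto w$ has nonsingular derivative at $(x^0,z^0)$. Indeed, a null vector $(\dot x,\dot z)$ satisfies $\sum\dot x_v^2z^0_v/x^0_v=-\sum\dot x_v\dot z_v=0$. Hence these counts fill an open set, and each $x_v$ satisfies an equation $F_v(w,x_v)=0$, irreducible over the rationals, identically on $E\times E^\perp$.

By Hilbert's irreducibility theorem ([19], Chapter 9), the rational $w$ for which $F_v(w,\cdot)$ remains irreducible of the same degree are dense in real space. For rational $w$ in our open set, $x_v$ is rational. So each $F_v$ has degree one in $x_v$. Consequently a general $w$ arises from at most one $x\in E$.

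Now consider the hyperplanes $x_v=0$ in $E$. For positive $w$, each bounded region of this arrangement contains a maximum of $\prod|x_v|^{w_v}$, and at that point $(w_v/x_v)\in E^\perp$. There is therefore only one bounded region, namely that in which all $x_v>0$.

The number of bounded regions is the beta invariant of the matroid of linear dependence among the functions $1$ and $1_{A_v}$, $v\in V'$, on $\Phi$ [25]. A matroid with at least two elements and beta invariant one is the cycle matroid of a series-parallel graph [4]. Let $st$ be the edge representing the function 1. Its removal leaves a network built from single edges by series and parallel connection, with terminals $s$ and $t$ [10].

The answers to one question form a minimal dependent set with the function 1, so they form a path from $s$ to $t$. These paths partition the edges of the network. Any two of them visit their common vertices in the same order, and between consecutive common vertices they form a cycle. A cycle is a linear relation with no zero coefficient, so the answers on its two sides have the same union.

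Each vertex $a$ therefore determines a set $U_a$: the union of the answers from $s$ to $a$ along any of these paths through $a$. The indicators of the $U_a$, $a\ne s$, span $\mathcal V$, and their number is the rank of the matroid. They are the basis required in (i).

It follows that two questions are linked exactly when their paths share an inner vertex. A class as in (ii) thus corresponds to a component of the network with $s$ and $t$ deleted. With its edges to $s$ and $t$ restored, this component is neither a single edge nor a parallel connection, so it is a series connection. The vertex of connection lies on every path of the class. This proves (ii).

An *exclusion* is a pair $(A,B)$ of disjoint proper events of two different questions, such that $A\cup B$ is a facet which meets every answer.

LEMMA 5.2. *Consider a face of a rational scheme, possibly the whole scheme, on which every question has at least two answers. Write $\Omega$ and $Q$ for this face and its polytope.*

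(i) *A list of answer distributions belongs to $Q$ if and only if the distributions agree on shared events and $P(A)+P(B)\le1$ for every exclusion.*

(ii) *Take the classes as groups, and let $Y_g$ be generated by the events common to all the questions of class $g$. Then the scheme is composed of the resulting stages.*

PROOF. By Lemma 5.1(i), agreement on shared events defines the affine hull of $Q$ among lists of distributions. Let $\Phi$ be a facet. The functions of $\mathcal V$ that vanish on $\Phi$ form a line, and none of them changes sign. If an answer $A$ misses $\Phi$, the inequality of the facet is $P(A)\ge0$.

Otherwise apply Lemma 5.1(i) to $\Phi$. The linear relations on $\Phi$ are generated by equalities between events of two questions, and one of these must fail on $\Omega$. So there are events $A,B$, of questions $X,Y$, such that $1_A+1_B-1$ spans the line. Replacing both by their complements if necessary, we find that they are disjoint and that $\Phi=A\cup B$. They are proper because $\Phi$ meets every answer. This proves (i).

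Suppose that $X$ and $Y$ belong to different classes. On $\Phi$ these classes lie in a single class. By Lemma 5.1(ii), their questions $Z$ have proper events $E_Z$ which all agree on $\Phi$. For $Z$ in the class of $X$ there is thus a constant $c$ with

$$1_{E_Z}-1_{E_Y}=c\,(1_A+1_B-1).$$

The function $1_{E_Z}-c1_A$ then belongs to the spaces spanned by both classes. By Lemma 5.1(i) it is constant. Hence $E_Z$ is $A$ or its complement, and $A$ is an event of every question in the class of $X$. The same holds for $B$ and the class of $Y$.

Every condition in (i) therefore concerns either a single class or the first stage alone. A profile that is possible in each class and in the first stage satisfies all the conditions. It lies in $Q$, and so it is possible. This proves (ii).

LEMMA 5.3. *Suppose that a rational scheme has at least three questions, each with at least two answers, and that no two questions are linked. Suppose also that the exclusions connect all the questions. Then the scheme is composed of an ordered first stage and one-question second stages.*

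PROOF. If $(A,B)$ is an exclusion, call $A$ a *side* of its question, *facing* the question of $B$. Neither side can be enlarged and remain disjoint from the other, since every answer meets $A\cup B$. We refer to this as maximality.

Let $(T,D)$ be an exclusion between $Y$ and $Z$, and let $X$ be a third question. The spaces $\mathcal V_i$ are independent modulo constants. On the facet $T\cup D$, therefore, the only relation between different questions is $1_T+1_D=1$. The classes there are $\{Y,Z\}$ and single questions, and the first-stage question of $\{Y,Z\}$ has the answers $T$ and $D$.

Apply Lemma 5.2(ii) to this facet. An answer of $X$ that meets $T$ meets every answer of $Y$ inside $T$. An answer of $X$ that meets $D$ meets every answer of $Y$ outside $T$. Moreover, every answer of $X$ meets $T$ or $D$. Hence, for disjoint nonempty events $A$ of $X$ and $U$ of $Y$,

$$\text{either}\quad U\subseteq T\ \text{ and }\ A\cap T=\emptyset,\qquad\text{or}\quad U\cap T=\emptyset\ \text{ and }\ A\cap D=\emptyset.\tag{5.1}$$

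If $(U,A)$ is itself an exclusion, maximality turns the first alternative into $U=T$.

*Distinct sides of a question are disjoint.* We have just proved this for sides facing different questions. Consider then the exclusions between $Y$ and $X$. By connectedness one of these two questions faces a third; say $Y$ has the exclusion $(T,D)$ with $Z$.

At most one exclusion $(U,A)$ between $Y$ and $X$ has $U\ne T$. For if $(U_1,A_1)$ and $(U_2,A_2)$ were two, then $D$ would be disjoint from $A_1\cup A_2$. Applying (5.1) to the exclusion $(A_1,U_1)$, with $Z$ as the third question, would give $A_1\cup A_2\subseteq A_1$. By symmetry $A_1=A_2$, and then $U_1=U_2$ by maximality.

By maximality again, at most one has $U=T$. If both kinds occur, say $(T,A_1)$ and $(U,A_2)$, then $U\cap T=\emptyset$. Also $A_1\cap A_2$ misses $T\cup D$, so it is empty. This proves the assertion.

By Lemma 5.2(i), every list of distributions giving each side probability at most $\frac12$ belongs to $Q$. Since sides are disjoint, we may choose one side in each question and obtain such a list in which every chosen side has probability $\frac12$.

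*No question has three sides.* Suppose that $Y$ has three, and choose an exclusion for each. By the preceding argument they do not all face one question, nor do two face one question while the third faces another. So they face three different questions. By (5.1) the three opposite sides are pairwise disjoint. Yet each can be given probability $\frac12$, which is absurd.

Let $L_i,R_i$ be the two sides of question $i$, or its only side and the complement of that side. There is a distribution $P$ with $P(L_i)=P(R_i)=\frac12$ for all $i$. A point $\omega$ of positive probability lies in exactly one of $L_i,R_i$ for each $i$, and in exactly one side of each exclusion. Rename the events so that $\omega\in L_i$ for all $i$. Every exclusion then has the form $(R_i,L_j)$. Let $\preceq$ be the preorder generated by these pairs $(i,j)$.

Suppose that $R_h\cap L_i=\emptyset$ and that $(R_i,L_j)$ is an exclusion. Then $R_h\cap L_j=\emptyset$. This is trivial if $h=i$ or $h=j$. Otherwise it follows from (5.1) with $T=R_i$, $D=L_j$, $U=L_i$ and $A=R_h$. By induction, $R_i\cap L_j=\emptyset$ whenever $i\preceq j$.

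Conversely, by Lemma 5.2(i), every profile that respects these conditions is possible. Taking $L_i$ as "yes", $R_i$ as "no", and the remainder, if any, as "undecided", we obtain the required first stage.

PROOF THAT (a) IMPLIES (c) IN THEOREM 4.1. We use induction on the number of questions and, for a fixed number of questions, on the number of answers. By Lemma 4.1 it suffices to compose the scheme of smaller ones, or of elementary ones. We may assume that there are at least three questions.

If a question has only one answer, take it as one group and the other questions as a second group, with both $Y_g$ trivial. We may thus assume that every question has at least two answers.

If some class has more than one question, apply Lemma 5.2(ii). The first stage has fewer questions. When there are several classes, the second stages have fewer questions. When there is only one class, they have fewer answers, by Lemma 5.1(ii).

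Suppose finally that no two questions are linked. If the exclusions do not connect the questions, divide the questions into two groups with no exclusion between them. By Lemma 5.2(i), the scheme is composed of these groups with both $Y_g$ trivial. If the exclusions do connect the questions, Lemma 5.3 applies. This completes the proof.

For trials of the kind considered in [1], the conclusion is especially simple. Let every question have two answers, and regard $Q$ as a set of vectors $(p_i)$ of success probabilities. Let $p_i^*$ be the proportion of successes in $N_i$ trials of question $i$. For totally ordered probabilities, [1] records the inequality

$$\sum N_i(\bar p_i-p_i)^2\le\sum N_i(p_i^*-p_i)^2\qquad\text{for all }p\in Q,\tag{5.2}$$

which it attributes to a referee. The sums extend over the questions actually asked.

COROLLARY 5.1. *For a scheme in which every question has two answers, the following are equivalent.*

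(a) *The scheme is rational.*

(b) *After success and failure are interchanged in some of the questions, $Q$ is the set of $p\in[0,1]^k$ with $p_i\ge p_j$ for $i\preceq j$, for some preorder on the $k$ questions.*

(c) *Inequality* (5.2) *holds for all counts.*

PROOF. Assume (a). By Lemma 5.2(i), $Q$ is defined within the cube by inequalities $P(A)+P(B)\le1$ between disjoint answers, an equation being written as two such inequalities. The center of the cube satisfies them all with equality. Choose a point of $\Omega$ having positive probability under a distribution that represents the center, and call all its answers successes. Each inequality then involves one success and one failure. This gives (b).

Under (b), $\bar p$ is the weighted least squares projection of $p^*$ on $Q$, and (c) follows.

Assume (c). By homogeneity and continuity, (5.2) holds for all real $p^*$ in the cube. For $0<s<1$, the proportions $(1-s)\bar p+sp^*$ have the same estimate $\bar p$ as $p^*$ has. Indeed, their log likelihood is a mixture of two functions, both greatest at $\bar p$. Applying (5.2) to these proportions and letting $s\to0$ gives

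$$\sum N_i(p_i^*-\bar p_i)(p_i-\bar p_i)\le0\qquad\text{for all }p\in Q.$$

Thus $\bar p$ is the weighted least squares projection of a rational point on a rational polytope. It is therefore rational, and (a) holds.
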